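\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{informaltheorem}{Informal Theorem}
\newtheorem*{informalproposition}{Informal Proposition}

\newcommand{\calH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\spanop}{\operatorname{span}}
\newcommand{\edge}{\operatorname{edge}}

\title{Defensive Boosting Beyond $1/\gamma^2$:\\
Near-Optimal Rates for Every Finite Weak Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

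\begin{document}
\maketitle

\begin{abstract}
We consider boosting a weak class $\calH$ into probability forecasts for
adversarially chosen binary outcomes. The Defensive Booster of Noarov and Roth
has Brier regret $O(\sqrt T)$ to the span of $\calH$. Under a smooth
weak-learning condition with edge $\gamma$, it also reaches classification
error $\eps$ in $O(1/(\gamma^2\eps))$ rounds.

We replace both rates by ones that are optimal, up to logarithmic factors, for
each individual finite class. Our forecaster reaches error $\eps$ in
$\tilde O(d_\gamma/\eps)$ rounds, where $d_\gamma$ is the $\gamma$-VC dimension
of $\calH$, the parameter that governs \emph{batch} boosting. The same
forecasts nearly attain the minimax Brier regret for the span of $\calH$. For
binary classes of VC dimension $v$, the factor $\gamma^{-2}$ improves to
$\gamma^{-2v/(v+1)}$ and the regret to $T^{v/(2v+1)}$. For classes of rank $k$,
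both become $\tilde O(k)$. The guarantees extend to all online learnable binary
classes. The proof builds a hard-core witness by \emph{revising} the weights of
past mistakes, and chooses the forecasts so that no revised weight becomes
negative. The algorithm is deterministic and runs in time polynomial in
$|\calH|$ and $T$. Unlike the Defensive Booster, it reads the weak predictions
directly. We show that the improvement is impossible through that booster's
oracle interface.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A forecaster plays $T$ rounds against an adaptive adversary. In round $t$ it
sees a context $x_t$, states a probability $p_t$, and learns an outcome
$Y_t\in\{0,1\}$. We measure its Brier score and its randomized classification
error,
\[
 B_T=\frac1T\sum_{t=1}^T(Y_t-p_t)^2,
 \qquad
 \rho_w=\frac1T\sum_{t=1}^T|Y_t-p_t|.
\]
Its only resource is a class $\calH$ of weak hypotheses with values in $[-1,1]$.

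Online boosting offers two kinds of guarantee. \emph{Gradient boosting}
\citep{BHKL15} bounds the regret to linear combinations of weak hypotheses.
\emph{Weak-to-strong boosting} \citep{CLL12,BKL15} bounds the classification
error, provided that every reweighting of the rounds with density at least
$\rho$ gives some hypothesis edge $\gamma$. \citet{NR26} obtained both from one
algorithm. For combinations of coefficient norm at most $\Lambda$, their
Defensive Booster has total regret $\tilde O(\Lambda\sqrt T)$. Under the
weak-learning condition it has
$B_T,\rho_w\le\max\{\rho,\tilde O(1/(\gamma^2T))\}$.

These rates are right for the worst weak classes. But weak classes are usually
simple, and in the batch setting simplicity is known to help. \citet{AGHM23}
define the \emph{$\gamma$-VC dimension} $d_\gamma$ as the largest number of
contexts on which every labeling is weakly learnable with edge $\gamma$. They
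show that it is polynomially smaller than $1/\gamma^2$ for every fixed VC class
as $\gamma\to0$. It characterizes the sample complexity of batch weak-to-strong
learning, up to a constant rescaling of $\gamma$ \citep{CLZ26}. The definition
involves only a fixed set of points, so it gives no evident control over an
adaptive adversary.

\emph{Can an efficient online booster match the batch rate $d_\gamma/T$, and
can it do so while also attaining the best possible regret to the span?}

\subsection{Our results}

We show that it can. Our forecaster, the \emph{Revising Booster}
(Algorithm~\ref{alg:main}), is given a finite class $\calH$ and the horizon
$T$. It is not given $\rho$, $\gamma$, $\Lambda$ or $d_\gamma$. Put
$\kappa_\gamma=\Theta\bigl((d_\gamma+1)\log^3(|\calH|T)\bigr)$. The following
statements hold simultaneously for all $\gamma\in[1/T,1]$.

\begin{informaltheorem}[Weak-to-strong guarantee; Corollary~\ref{cor:boost}]
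On every transcript satisfying the $(\rho,\gamma)$-smooth weak-learning
condition,
\[
 2B_T,\ \rho_w\ \le\ \rho+O\Bigl(\sqrt{\rho\kappa_\gamma/T}+\kappa_\gamma/T\Bigr).
\]
If $\rho\le\eps/2$, then $\tilde O((d_\gamma+1)/\eps)$ rounds therefore suffice
for error $\eps$.
\end{informaltheorem}

\begin{informaltheorem}[Span guarantee; Theorem~\ref{thm:span}]
On every transcript, every span comparator $f$ with norm at most $\Lambda$ and
Brier score $B_f$ satisfies
\[
 B_T\le B_f+O\Bigl(\Lambda\gamma\sqrt{\kappa_\gamma B_T/T}+\kappa_\gamma/T\Bigr).
\]
\end{informaltheorem}

In the second statement $\gamma$ is a free parameter. Since
$d_\gamma\le2\ln|\calH|/\gamma^2$, the choice $\gamma=1$ gives the second-order
span bound of Noarov and Roth up to logarithms. Smaller values can do much
better.

\begin{informalproposition}[Optimality for each class; Appendix~\ref{app:lower}]
For every finite $\calH$, the term $\kappa_\gamma/T$ in the first theorem is
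optimal up to a factor $O(\log^3(|\calH|T))$. So is the worst-case regret given
by the second theorem at the best $\gamma$, for $1\le\Lambda\le\sqrt T$.
\end{informalproposition}

Table~\ref{tab:rates} lists some consequences. The guarantees can be made to
hold on all time intervals at once. They also extend to every infinite binary
class that admits the oracle assumed by Noarov and Roth, with
$\log|\calH|$ replaced by a mistake bound times $\log T$
(Section~\ref{sec:ext}). Such a class has finite VC dimension, so both of their
exponents improve for \emph{every} binary class to which their theorem applies.

\begin{table}[H]
\centering
\begin{tabular}{llcc}
\hline
Forecaster & Weak class & Rounds to error $\eps$ & Total span regret\\
\hline
\citet{NR26} & any of those below & $\gamma^{-2}/\eps$ & $(\Lambda^2T)^{1/2}$\\
This paper & binary, VC dimension $v$ & $\gamma^{-2v/(v+1)}/\eps$ & $(\Lambda^2T)^{v/(2v+1)}$\\
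This paper & stumps on $k$ features & $k\gamma^{-1}/\eps$ & $(k^2\Lambda^2T)^{1/3}$\\
This paper & real-valued, rank $k$ & $k/\eps$ & $k$\\
\hline
\end{tabular}
\caption{Rates for finite classes, with $\gamma\ge1/T$ and
$1\le\Lambda\le\sqrt T$. Logarithmic factors and constants depending on $v$ are
omitted.}
\label{tab:rates}
\end{table}

The improvement has a computational price. The Defensive Booster makes one
oracle call per round, whereas we evaluate every hypothesis and spend time
polynomial in $|\calH|$ and $T$. Some change of access model is necessary:
through the oracle interface, $\Omega(1/\gamma^2)$ mistakes can be forced even
when $d_\gamma=1$ (Proposition~\ref{prop:blackbox}). We claim no improvement
for general infinite real-valued classes.

\subsection{Technique: revising the hard-core witness}

\paragraph{The limit of multiaccuracy.}
Noarov and Roth make the residuals $r_t=Y_t-p_t$ nearly orthogonal to $\calH$,
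with $|\sum_tr_th(x_t)|\lesssim\sqrt S$ for $S=\sum_tr_t^2$. The mistake
weights $|r_t|$ then have edge below $\gamma$ once $S\gg1/\gamma^2$. The bound
$\sqrt S$ cannot be improved even for the coordinate functions in the plane. If
$x_t$ is always a unit vector orthogonal to $\sum_{s<t}r_sx_s$, the final sum
has length exactly $\sqrt S$. A faster rate therefore needs a different
witness.

\paragraph{Changing old weights.}
Forecasts are irrevocable, but the witness is needed only at the end. When a
new residual arrives, we use ridge regression to express the current weak
predictions through earlier ones. We then cancel the explained part by
adjusting the earlier weights. Only the regression error adds to the
correlation with $\calH$. The regression runs on a low-rank sketch of the weak
predictions, whose rank we bound by $\tilde O(d_\gamma)$ using restricted
invertibility.

\paragraph{Keeping the weights nonnegative.}
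A witness is useless if some of its weights are negative, and least-squares
corrections do not respect signs. The main observation is that the total
correction to a given round is a linear function of the \emph{later} residuals,
with variance controlled by that round's leverage. Defensive forecasting can
keep any such statistic small. We therefore assign one auditor to each past
round, and damp the initial weight of each round according to its leverage.
The $T$ extra auditors cost only logarithmic factors.

\paragraph{Organization.}
Section~\ref{sec:setting} introduces the auditing rule and the sketch.
Section~\ref{sec:alg} presents the algorithm and its certificate, from which
Section~\ref{sec:main} obtains the guarantees. Section~\ref{sec:ext} treats
intervals and infinite classes, and Section~\ref{sec:related} reviews related
work. The appendices contain the routine proofs and the lower bounds.

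\section{Setting and algorithmic ingredients}
\label{sec:setting}

Fix $T\ge2$ and a class $\calH=\{h_1,\dots,h_N\}$ of functions
$\mathcal X\to[-1,1]$ that is closed under negation. Write
\[
 \sigma_t=2Y_t-1,\qquad \mu_t=2p_t-1,\qquad r_t=Y_t-p_t,\qquad
 S=\sum_{t=1}^Tr_t^2=TB_T.
\]
(Our residual is half that of \citealp{NR26}.) The set
$\spanop_\Lambda(\calH)$ consists of the functions $f=\sum_i\alpha_ih_i$ with
$\|\alpha\|_1\le\Lambda$. For such an $f$, put $q_f=(1+f)/2$ and
$B_f=T^{-1}\sum_t(Y_t-q_f(x_t))^2$.

\begin{definition}[Smooth weak-learning condition]
The edge of a nonzero weighting $u\in[0,1]^T$ is
\[
 \edge_\calH(u)=\sup_{h\in\calH}\frac{|\sum_tu_t\sigma_th(x_t)|}{\sum_tu_t}.
\]
The $(\rho,\gamma)$-smooth weak-learning condition holds if
$\edge_\calH(u)\ge\gamma$ whenever $\sum_tu_t\ge\rho T$.
\end{definition}

\begin{definition}[$\gamma$-VC dimension; \citealp{AGHM23}]
Contexts $x_1,\dots,x_n$ are \emph{$\gamma$-interpolated} if
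\[
 \sup_{h\in\calH}\Bigl|\sum_{j=1}^nc_jh(x_j)\Bigr|\ge\gamma\|c\|_1
 \qquad\text{for all }c\in\R^n.
\]
The largest such $n$ is denoted $d_\gamma$.
\end{definition}

Taking $c_j=u_j\sigma_j$ shows that this asks for edge $\gamma$ under every
labeling and every weighting. In our upper bounds, $d_\gamma$ may be computed
on the realized contexts alone. Throughout,
\[
 L=8\ln(2NT)\ge11,\qquad \kappa_\gamma=L^3(d_\gamma+1).
\]

For comparison, recall the \emph{second-order oracle} of \citet{NR26}. It
outputs $\widehat h_t\in[-1,1]$ given $x_t$, then receives $c_t\in[-2,2]$, and
on every sequence ensures
\[
 \sup_{h\in\calH}\sum_tc_t\bigl(h(x_t)-\widehat h_t\bigr)
 \le a_\calH\Bigl(\sum_tc_t^2\Bigr)^{1/2}+b_\calH .
\]

\begin{proposition}[Size of $d_\gamma$]
\label{prop:size}
The dimension $d_\gamma$ is at most $2\ln N/\gamma^2$ and at most the rank of
$\calH$, that is, the dimension of its linear span. If $\calH$ has a
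second-order oracle, then $d_\gamma\le a_\calH^2/\gamma^2+2b_\calH/\gamma$.
\end{proposition}

See Appendix~\ref{app:proofs} for the proof. In addition, \citet{AGHM23} show
that $d_\gamma=\tilde O_v(\gamma^{-2v/(v+1)})$ for symmetric binary classes of
VC dimension $v$, and that $d_\gamma=\tilde O(k/\gamma)$ for decision stumps on
$\R^k$. We use these two bounds only to instantiate our theorems.

\paragraph{Auditing.}
An \emph{auditor} supplies in each round a continuous function
$y_t:[0,1]\to\R$, determined by the past and by $x_t$. Let $\bar y_t$ be $y_t$
clipped to $[-1,1]$. The following is the standard defensive forecasting
strategy \citep{VTS05}.

\begin{definition}[Auditing rule]
\label{def:audit}
Given $J$ auditors, let
\[
 C^\pm_{j,t}=\prod_{s\le t}\bigl(1\pm\tfrac12r_s\bar y_{j,s}(p_s)\bigr),
 \qquad
 F_t(p)=\tfrac12\sum_{j=1}^J(C^+_{j,t-1}-C^-_{j,t-1})\,\bar y_{j,t}(p).
\]
If $F_t(1)\ge0$, set $p_t=1$. Otherwise, if $F_t(0)\le0$, set $p_t=0$.
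Otherwise find $p_t$ with $|F_t(p_t)|\le1/T$ by bisection.
\end{definition}

\begin{lemma}[Auditing bound]
\label{lem:audit}
If $2J+1\le e^L$, then every auditor satisfies, for every $n\le T$,
\[
 \Bigl|\sum_{t\le n}r_t\bar y_t(p_t)\Bigr|
 \le2L+\frac12\sum_{t\le n}r_t^2\,\bar y_t(p_t)^2 .
\]
\end{lemma}

\begin{proof}
The total capital $\sum_{j,\pm}C^\pm_{j,t}$ starts at $2J$ and changes in round
$t$ by $r_tF_t(p_t)\le1/T$. All its terms are positive, so each stays below
$e^L$. Take logarithms and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.
\end{proof}

\paragraph{Sketching.}
Let $z_t=(h_1(x_t),\dots,h_N(x_t))$. The second ingredient approximates $z_t$,
before the forecast is made, by a vector from a slowly growing subspace.

\begin{definition}[Sketch at scale $(b,D)$]
\label{def:sketch}
Start with the subspace $V=\{0\}$ of $\R^N$ and weights $W_{0,i}=1/N$. In round
$t$, minimize the convex function
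\[
 \Phi_t(g)=\|z_t-g\|_\infty^2+D\sum_{i=1}^NW_{t-1,i}(z_{t,i}-g_i)^2
\]
over $g\in V$ to additive accuracy $b^2/2$. If the point found has value at
most $b^2$, output it as $g_t$. Otherwise \emph{store} $z_t$: replace $V$ by
$V+\R z_t$ and output $g_t=z_t$. Once $r_t$ is known, set
\[
 W_{t,i}=W_{t-1,i}\exp\bigl(r_t^2(z_{t,i}-g_{t,i})^2/b^2\bigr).
\]
\end{definition}

Its analysis uses the restricted invertibility theorem of \citet{SS12}, applied
to the identity operator with parameter $1/2$.

\begin{theorem}[Restricted invertibility; \citealp{SS12}]
\label{thm:ri}
If $v_1,\dots,v_K\in\R^{4n}$ satisfy $\sum_jv_jv_j^\top=I$, then there is a set
$E\subseteq[K]$ of size $n$ such that
$\|\sum_{j\in E}c_jv_j\|_2^2\ge(n/K)\|c\|_2^2$ for all $c\in\R^E$.
\end{theorem}

\begin{lemma}[Accuracy and rank of the sketch]
\label{lem:sketch}
Let $\gamma\in[1/T,1]$ and $K=\lceil8(d_\gamma+1)\ln T\rceil$. If
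$D\ge\max\{S,K\}$ and $b\ge5\gamma\sqrt{KD}$, then:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $|z_{t,i}-g_{t,i}|\le b$ for all $t,i$, and
 $\sum_tr_t^2(z_{t,i}-g_{t,i})^2\le b^2\ln(3N)$ for all $i$;
\item fewer than $K$ vectors are stored.
\end{enumerate}
\end{lemma}

\begin{proof}
In every round $\Phi_t(g_t)\le b^2$, which gives the first bound in (i). Since
$e^x\le1+2x$ on $[0,1]$, it also gives
\[
 \sum_i(W_{t,i}-W_{t-1,i})
 \le\frac{2r_t^2}{b^2}\sum_iW_{t-1,i}(z_{t,i}-g_{t,i})^2\le\frac{2r_t^2}D .
\]
Hence $\sum_iW_{T,i}\le3$. The second bound in (i) is the inequality
$W_{T,i}\le3$.

For (ii), suppose that $t_1<\dots<t_K$ are the first $K$ rounds in which a
vector is stored. Let $V_j$ be the span of $z_{t_1},\dots,z_{t_{j-1}}$, so that
$\min_{V_j}\Phi_{t_j}>b^2/2$. Write $\|z-g\|_\infty^2$ as the maximum of
$\sum_iP_i(z_i-g_i)^2$ over probability vectors $P$. The resulting objective is
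convex in $g$ and affine in $P$, and $P$ ranges over a compact convex set. The
minimax theorem therefore gives a probability vector $P_j$ with
\[
 \sum_i(P_{j,i}+DW_{t_j-1,i})(z_{t_j,i}-g_i)^2>b^2/2
 \qquad\text{for all }g\in V_j .
\]
Define $\nu=(DW_T+\sum_{j\le K}P_j)/(4D)$, which has total mass at most $1$.
The weights $W_{t,i}$ never decrease. Thus, in the inner product weighted by
$\nu$, each $z_{t_j}$ has squared distance at least
$b^2/(8D)\ge eK\gamma^2$ from $V_j$. The Gram matrix $G$ of the $K$ vectors in
this inner product consequently has $\det G\ge(eK\gamma^2)^K$.

Every eigenvalue of $G$ is at most $\operatorname{tr}G\le K$. If exactly $m$ of
them are at least $K\gamma^2$, then
\[
 (eK\gamma^2)^K\le K^m(K\gamma^2)^{K-m},
 \qquad\text{so}\qquad e^K\le\gamma^{-2m}\le T^{2m}.
\]
Hence $m\ge4n$, where $n=d_\gamma+1$. It follows that
$G\succeq K\gamma^2UU^\top$ for some $U\in\R^{K\times4n}$ with orthonormal
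columns. Apply Theorem~\ref{thm:ri} to the rows of $U$. For every $c$ supported
on the resulting set $E$,
\[
 \max_i\Bigl(\sum_{j\in E}c_jh_i(x_{t_j})\Bigr)^2
 \ge c^\top Gc\ge K\gamma^2\|U^\top c\|_2^2
 \ge\gamma^2n\|c\|_2^2\ge\gamma^2\|c\|_1^2 .
\]
So $d_\gamma+1$ contexts are $\gamma$-interpolated, a contradiction.
\end{proof}

\section{The Revising Booster}
\label{sec:alg}

A \emph{scale} is a pair $(b,D)$ of integer powers of two with
$b\in[1/T,20T]$ and $D\in[1,2T]$. Each scale has its own sketch and its own
$(N+1)\times(N+1)$ matrix $A_t$, with $A_0=T^{-2}I$. We omit the scale from the
notation and set $R=3\sqrt L$.

In round $t$, consider a candidate forecast $p$. Give the vectors a coordinate
$0$ by setting $z_{t,0}=2p-1$ and $\phi_t=(2p-1,g_t)$. For $s<t$ and
$0\le i\le N$, define
\begin{equation}
\label{eq:defs}
\begin{aligned}
 \ell_t&=(\phi_t^\top A_{t-1}^{-1}\phi_t)^{1/2},
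 &\qquad \omega_t&=\frac1{1+R\ell_t},\\
 k_{s,t}&=\phi_s^\top A_{t-1}^{-1}\phi_t,
 &\qquad \widehat z_{t,i}&=\sum_{s<t}a_s^2k_{s,t}z_{s,i},
\end{aligned}
\end{equation}
where $a_s=\omega_sr_s$. Quantities from earlier rounds are evaluated at the
forecasts actually made. Here $\ell_t^2$ is a leverage score, $\omega_t$ is a
damping factor, and $\widehat z_{t,i}$ is a ridge prediction of $z_{t,i}$. All
are continuous in $p$. Each scale contributes three kinds of auditors.
\begin{itemize}[leftmargin=2em]
\item For $0\le i\le N$, the \emph{regression auditor} is
 $\omega_t(z_{t,i}-\widehat z_{t,i})/(2b_i)$, where $b_0=1$ and $b_i=b$ for
 $i\ge1$.
\item For $1\le s\le T$, the \emph{sign auditor} is
 $\sqrt L\,\omega_tk_{s,t}/\ell_s$ if $t>s$ and $\ell_s>0$, and is zero
 otherwise.
\item The \emph{self-auditor} is $(2p-1)/\sqrt D$.
\end{itemize}

\begin{algorithm}[H]
\caption{Revising Booster}
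\label{alg:main}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
 \State Observe $x_t$. At each scale, obtain $g_t$ from the sketch
 (Definition~\ref{def:sketch}).
 \State Choose $p_t$ by applying Definition~\ref{def:audit} to the auditors of
 all scales together.
 \State Observe $Y_t$ and set $r_t=Y_t-p_t$.
 \State At each scale, update $W_t$ and set $a_t=\omega_tr_t$ and
 $A_t=A_{t-1}+a_t^2\phi_t\phi_t^\top$.
\EndFor
\end{algorithmic}
\end{algorithm}

There are $O(\log^2T)$ scales. A crude count gives
$J\le40T^3(T+N+2)\le120NT^4$ auditors, so
\begin{equation}
\label{eq:count}
 10JT\le(2NT)^8=e^L
\end{equation}
and Lemma~\ref{lem:audit} applies. A round requires one convex quadratic
program per scale, matrix operations, and one bisection. Since
$\|A_t^{-1}\|\le T^2$ and $\|\phi_t\|_\infty\le1+b\le21T$, the function $F_t$
has Lipschitz constant polynomial in $N$ and $T$. The bisection thus takes
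$O(L)$ steps, and the number of arithmetic operations is polynomial in $N$ and
$T$.

\begin{theorem}[Revised multiaccuracy and self-orthogonality]
\label{thm:cert}
On every adaptive sequence, the Revising Booster satisfies
\begin{equation}
\label{eq:self}
 \Bigl|\sum_tr_t\mu_t\Bigr|\le3L\sqrt{S+1}.
\end{equation}
Moreover, for every $\gamma\in[1/T,1]$ there are
$\theta_1,\dots,\theta_T\in[0,1]$ such that the revised residuals
$\xi_t=\theta_tr_t$ satisfy
\begin{align}
 \sum_t(r_t-\xi_t)^2&\le72\kappa_\gamma,\label{eq:close}\\
 \sup_{h\in\calH}\Bigl|\sum_t\xi_th(x_t)\Bigr|&\le72\gamma\sqrt{\kappa_\gamma S},
 \label{eq:ma}\\
 \Bigl|\sum_t\xi_t\mu_t\Bigr|&\le5L.\label{eq:so}
\end{align}
\end{theorem}

\begin{proof}
Let $D$ be the least power of two that is at least $\max\{S,1\}$. A
self-auditor with this $D$ is never clipped. Lemma~\ref{lem:audit} gives
$|\sum_tr_t\mu_t|\le(2L+\frac12)\sqrt D$, which implies \eqref{eq:self}.

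Fix $\gamma$ and let $K=\lceil8(d_\gamma+1)\ln T\rceil$, so that
$L^2K\le\kappa_\gamma$. If $S\le K$, take $\theta=0$. Otherwise $K<S\le D<2S$.
Let $b$ be the power of two in $[5\gamma\sqrt{KD},10\gamma\sqrt{KD})$. Then
$(b,D)$ is a scale and satisfies the hypotheses of Lemma~\ref{lem:sketch}. We
work at this scale and define
\begin{equation}
\label{eq:xi}
 \theta_s=\omega_s-\omega_s^2r_s\sum_{t>s}a_tk_{s,t},
 \qquad\text{so that}\qquad
 \xi_s=a_s-a_s^2\sum_{t>s}a_tk_{s,t}.
\end{equation}
We will repeatedly use
\begin{equation}
\label{eq:damp}
 1-\omega_t=R\omega_t\ell_t,\qquad \omega_t\ell_t\le1/R,\qquad
 a_t^2\ell_t^2\le1 .
\end{equation}

\emph{Step 1: the factors lie in $[0,1]$.}
Fix $s$. If $\ell_s=0$, then $\phi_s=0$ and $\theta_s=\omega_s=1$, so assume
$\ell_s>0$. For $t>s$ we have $A_{t-1}\succeq A_{s-1}$, and Cauchy--Schwarz
gives $|k_{s,t}|\le\ell_s\ell_t$. Sign auditor $s$ is thus bounded by
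$\sqrt L/R=1/3$ and is never clipped. By the Sherman--Morrison formula,
\[
 \phi_s^\top(A_{t-1}^{-1}-A_t^{-1})\phi_s
 =\frac{a_t^2k_{s,t}^2}{1+a_t^2\ell_t^2}\ge\frac12a_t^2k_{s,t}^2 .
\]
Summing over $t>s$ gives $\sum_{t>s}a_t^2k_{s,t}^2\le2\ell_s^2$. The right side
of Lemma~\ref{lem:audit} is therefore at most $3L$ for this auditor, which
means that
\[
 \Bigl|\sum_{t>s}a_tk_{s,t}\Bigr|\le3\sqrt L\,\ell_s=R\ell_s .
\]
Hence $|\theta_s-\omega_s|\le\omega_s^2R\ell_s=\omega_s(1-\omega_s)$, and
\begin{equation}
\label{eq:theta}
 0\le\omega_s^2\le\theta_s\le\omega_s(2-\omega_s)\le1 .
\end{equation}

\emph{Step 2: the revision is small.}
By Lemma~\ref{lem:sketch}(ii), the vectors $\phi_t$ span a space of dimension
at most $K$. So at most $K$ eigenvalues of $T^2A_T$ differ from $1$, and each
is at most $1+T^3(N+1)(21T)^2\le e^L$. Using $x\le2\ln(1+x)$ on $[0,1]$,
\[
 \sum_ta_t^2\ell_t^2\le2\sum_t\ln(1+a_t^2\ell_t^2)
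 =2\ln\frac{\det A_T}{\det A_0}\le2KL .
\]
By \eqref{eq:theta} and \eqref{eq:damp},
$1-\theta_t\le2(1-\omega_t)=2R\omega_t\ell_t$. Therefore
\[
 \sum_t(r_t-\xi_t)^2\le4R^2\sum_ta_t^2\ell_t^2\le72L^2K,
\]
which proves \eqref{eq:close}.

\emph{Step 3: the revised correlations are small.}
Fix $i\in\{0,\dots,N\}$. Exchanging the order of summation in \eqref{eq:xi}
gives
\begin{equation}
\label{eq:adjoint}
 \sum_s\xi_sz_{s,i}=\sum_ta_t(z_{t,i}-\widehat z_{t,i}).
\end{equation}
Regression auditor $i$ controls the right side, once we bound its range and its
variance. Consider
\[
 Q_t(\beta)=T^{-2}\|\beta\|_2^2+\sum_{s\le t}a_s^2(z_{s,i}-\beta^\top\phi_s)^2
 =Q_t^\star+(\beta-\beta_t)^\top A_t(\beta-\beta_t),
\]
where $\beta_t=A_t^{-1}\sum_{s\le t}a_s^2z_{s,i}\phi_s$ is the minimizer and
$Q_t^\star\ge0$ is the minimum. Note that
$\widehat z_{t,i}=\beta_{t-1}^\top\phi_t$. The coordinate vector $e_i$
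satisfies
\[
 Q_t(e_i)\le b_i^2L\qquad\text{for all }t.
\]
For $i=0$ this holds because $z_{s,0}=\phi_{s,0}$. For $i\ge1$ it follows from
Lemma~\ref{lem:sketch}(i), together with $a_s^2\le r_s^2$, $T^{-2}\le b^2$ and
$1+\ln(3N)\le L$.

In particular $(e_i-\beta_{t-1})^\top A_{t-1}(e_i-\beta_{t-1})\le b_i^2L$, so
Cauchy--Schwarz gives $|\phi_{t,i}-\widehat z_{t,i}|\le b_i\sqrt L\,\ell_t$.
Also $|z_{t,i}-\phi_{t,i}|\le b_i$. By \eqref{eq:damp}, the auditor is bounded
by $(1+\sqrt L/R)/2=2/3$ and is never clipped.

For the variance, minimizing
$Q_{t-1}(\beta)+a_t^2(z_{t,i}-\beta^\top\phi_t)^2$ over $\beta$ gives
\[
 Q_t^\star-Q_{t-1}^\star
 =\frac{a_t^2(z_{t,i}-\widehat z_{t,i})^2}{1+a_t^2\ell_t^2}.
\]
Hence $\sum_ta_t^2(z_{t,i}-\widehat z_{t,i})^2\le2Q_T^\star\le2b_i^2L$.
Lemma~\ref{lem:audit} and \eqref{eq:adjoint} now yield
\[
 \Bigl|\sum_s\xi_sz_{s,i}\Bigr|\le2b_i(2L+L/4)\le5b_iL .
\]
For $i=0$ this is \eqref{eq:so}. For $i\ge1$ it gives \eqref{eq:ma}, because
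$5bL\le50\gamma L\sqrt{2KS}\le72\gamma\sqrt{\kappa_\gamma S}$.
\end{proof}

\section{Main guarantees}
\label{sec:main}

We now turn the certificate into loss bounds. The arguments adapt those of
\citet{NR26} to revised residuals. One difference is that self-orthogonality is
now needed for classification as well. It shows that the revision, which is
small in Euclidean norm, also removes little total weight. Throughout,
$\gamma\in[1/T,1]$ and the forecasts are those of Algorithm~\ref{alg:main}.

\subsection{Brier regret to the span}

\begin{theorem}[Span guarantee]
\label{thm:span}
On every adaptive sequence, for all $\gamma$, all $\Lambda\ge0$ and all
$f\in\spanop_\Lambda(\calH)$,
\[
 B_T\le B_f+72\Lambda\gamma\sqrt{\frac{\kappa_\gamma B_T}T}
 +\frac{73\kappa_\gamma}T .
\]
\end{theorem}

\begin{proof}
Apply $x^2\ge2\xi_tx-\xi_t^2$ with
$x=Y_t-q_f(x_t)=r_t+(\mu_t-f(x_t))/2$ and sum over $t$. This gives
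\[
 TB_f\ge S-\sum_t(r_t-\xi_t)^2+\sum_t\xi_t\mu_t-\sum_t\xi_tf(x_t).
\]
By Theorem~\ref{thm:cert}, the three sums are at most $72\kappa_\gamma$,
$5L\le\kappa_\gamma$ and $72\Lambda\gamma\sqrt{\kappa_\gamma S}$ in absolute
value.
\end{proof}

Let $n^\star=n^\star(\Lambda,T)$ be the largest $n\in[T]$ such that some $n$
contexts are $\sqrt{n/(\Lambda^2T)}$-interpolated, or $0$ if there is none.

\begin{corollary}[Near-minimax span regret]
\label{cor:minimax}
If $1\le\Lambda\le\sqrt T$, then $T(B_T-B_f)\le145L^3(n^\star+1)$ for all
$f\in\spanop_\Lambda(\calH)$.
\end{corollary}

\begin{proof}
The claim is trivial if $n^\star=T$. Otherwise
$\gamma=\sqrt{(n^\star+1)/(\Lambda^2T)}$ lies in $[1/T,1]$ and has
$d_\gamma\le n^\star$. Apply Theorem~\ref{thm:span} and use $B_T\le1$.
\end{proof}

No forecaster can guarantee regret below $n^\star/64$
(Proposition~\ref{prop:lower}). The last column of Table~\ref{tab:rates} is
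obtained by solving $n\le d_\gamma$ at $\gamma=\sqrt{n/(\Lambda^2T)}$.

\subsection{The revised hard-core weighting}

\begin{theorem}[Revised mistake weighting]
\label{thm:hardcore}
Let $w_t=|Y_t-p_t|$ and $u_t=\theta_tw_t\in[0,1]$, with $\theta$ as in
Theorem~\ref{thm:cert}. If $S\ge324\kappa_\gamma$, then
\[
 S\le2S-18\sqrt{\kappa_\gamma S}\le\sum_tu_t\le\sum_tw_t
 \le2S+2\sqrt{\kappa_\gamma S}
\]
and
\[
 \edge_\calH(u)\le72\gamma\sqrt{\kappa_\gamma/S}.
\]
\end{theorem}

\begin{proof}
Because the outcomes are binary, $r_t=\sigma_tw_t$, $\xi_t=\sigma_tu_t$ and
$\sigma_t\mu_t=1-2w_t$. Consequently
\begin{equation}
\label{eq:mass}
 \sum_tw_t=2S+\sum_tr_t\mu_t,
 \qquad
 \sum_tu_t=2S-2\sum_tw_t(w_t-u_t)+\sum_t\xi_t\mu_t .
\end{equation}
The upper bound on $\sum_tw_t$ follows from \eqref{eq:self} and
$3L\le\sqrt{\kappa_\gamma}$. By Cauchy--Schwarz and \eqref{eq:close},
$2\sum_tw_t(w_t-u_t)\le17\sqrt{\kappa_\gamma S}$. By \eqref{eq:so},
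$|\sum_t\xi_t\mu_t|\le5L\le\sqrt{\kappa_\gamma S}$. This proves the lower bound
on $\sum_tu_t$. Dividing \eqref{eq:ma} by $\sum_tu_t\ge S$ bounds the edge.
\end{proof}

\subsection{Classification under the smooth weak-learning condition}

\begin{corollary}[Weak-to-strong rate]
\label{cor:boost}
There is an absolute constant $C$ such that, on every transcript satisfying the
$(\rho,\gamma)$-smooth weak-learning condition,
\[
 B_T\le\max\Bigl\{\rho,\frac{C\kappa_\gamma}T\Bigr\}
 \qquad\text{and}\qquad
 2B_T,\ \rho_w\le
 \max\Bigl\{\rho+20\sqrt{\frac{\rho\kappa_\gamma}T},\ \frac{C\kappa_\gamma}T\Bigr\}.
\]
Rounding each forecast to the nearer label gives error at most $2\rho_w$.
\end{corollary}

\begin{proof}
If $S\le72^2\kappa_\gamma$, then \eqref{eq:self} and the first identity in
\eqref{eq:mass} give $T\rho_w=O(\kappa_\gamma)$, and both displayed bounds
hold.

Otherwise Theorem~\ref{thm:hardcore} gives $\edge_\calH(u)<\gamma$. The
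weak-learning condition then forces $\sum_tu_t<\rho T$. The same theorem now
gives, in turn,
\[
 S<\rho T,\qquad 2S\le\rho T+18\sqrt{\kappa_\gamma\rho T},\qquad
 \sum_tw_t\le\rho T+20\sqrt{\kappa_\gamma\rho T}.
\]
Finally, a rounded forecast can be wrong only when $w_t\ge1/2$.
\end{proof}

When $d_\gamma$ is close to $1/\gamma^2$, our logarithmic factors can outweigh
the gain. This can be guarded against almost for free.

\begin{proposition}[Keeping the earlier bounds]
\label{prop:keep}
Given a second-order oracle, the forecaster can be modified so that
Theorem~\ref{thm:cert} still holds and, for some
$\Delta=O\bigl(\sqrt{(S+1)\ln\ln(S+16)}\bigr)$,
\[
 \sup_{h\in\calH}\Bigl|\sum_tr_th(x_t)\Bigr|\le a_\calH\sqrt S+b_\calH/2+\Delta,
 \qquad
 \Bigl|\sum_tr_t\mu_t\Bigr|\le\Delta .
\]
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. These inequalities are Theorem~3.3
of \citet{NR26}, with the absolute constants multiplied by
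$O(\sqrt{\ln\ln(S+16)})$. Their span and weak-to-strong bounds depend only on
that theorem, so they hold for our forecasts with the same change.

\section{Boosting on every interval and over infinite classes}
\label{sec:ext}

\begin{corollary}[All intervals]
There is a polynomial-time forecaster for which Theorems~\ref{thm:cert},
\ref{thm:span} and~\ref{thm:hardcore} and Corollary~\ref{cor:boost} hold
simultaneously on all intervals $I\subseteq[T]$. Sums, averages and the
weak-learning condition refer to $I$, and $|I|$ replaces $T$ in the
denominators of the bounds. The values of $L$ and $\kappa_\gamma$ and the range
of $\gamma$ are unchanged.
\end{corollary}

\begin{proof}
Start a fresh copy of every scale in every round, with auditors equal to zero
before their start. Apply the auditing rule to all $JT$ auditors. By
\eqref{eq:count}, Lemma~\ref{lem:audit} holds with the same $L$. Now repeat the
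proofs with the copies started at the left endpoint of $I$, taking $n$ in that
lemma to be the right endpoint.
\end{proof}

\begin{corollary}[Infinite binary classes]
\label{cor:infinite}
Let $\calH\subseteq\{-1,1\}^{\mathcal X}$ be symmetric. Suppose that a
deterministic learner makes at most $m$ mistakes on every sequence labeled by a
member of $\calH$. Then the loss bounds and certificates above hold with
$N=(T+1)^m$, and hence with
\[
 \kappa_\gamma=O\bigl((d_\gamma+1)(m+1)^3\log^3T\bigr).
\]
If $\calH$ has a second-order oracle, one may take $m\le a_\calH^2+2b_\calH$.
\end{corollary}

The proof, in Appendix~\ref{app:proofs}, uses the experts of \citet{BPS09}.
The running time is $T^{O(m+1)}$, given the learner and a test for consistency
with $\calH$. Here $m$ enters only as a polynomial factor. The exponents in
Table~\ref{tab:rates} still depend on the VC dimension, which is at most $m$.

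\section{Related work}
\label{sec:related}

\paragraph{Online boosting.}
The closest work is \citet{NR26}. We take from it the problem and the plan of
deriving both guarantees from multiaccuracy and self-orthogonality. The link
between multiaccuracy and hard-core measures goes back to \citet{TTV09}. Earlier
online boosters obtain one guarantee at a time \citep{CLL12,BKL15,BHKL15}. The
$1/(\gamma^2\eps)$ lower bound of \citet{BKL15} concerns an unrestricted
black-box weak learner, so it does not conflict with our results.

\paragraph{Simple weak classes.}
The $\gamma$-VC dimension, its connection to discrepancy, and the exponent
$2v/(v+1)$ are due to \citet{AGHM23}. Sharper estimates and the batch sample
complexity characterization are due to \citet{CLZ26}. We show that the same
parameter controls adversarial sequences.

\paragraph{Sequential complexity and finite dimension.}
Online margin classification and online regression have general
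information-theoretic analyses through tree-based parameters of the comparator
class \citep{BPS09,RS14}. Those analyses do not bound the parameters by
$d_\gamma$, and they do not yield polynomial-time algorithms here. For rank
$k$, separate algorithms were known for $\tilde O(k)$ square-loss regret
\citep{Vovk01,AW01} and for $\tilde O(k)$ mistakes on separable data, the
latter by cutting planes \citep{MT94}. What the last row of
Table~\ref{tab:rates} adds is a single forecaster for both that also tolerates
$\rho>0$.

\paragraph{Sources of the tools.}
The auditing rule is defensive forecasting \citep{VTS05}; see \citet{FP26} for
a general reduction. The ridge and determinant identities are standard
\citep{AW01}, and damping observations by their leverage is used by
\citet{HZZG22}. The sketch combines the approximate linear dependence test of
\citet{EMM04} with exponential load balancing \citep{AAFPW97}. Restricted
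invertibility was used to lower-bound discrepancy by \citet{NTZ13}, and
\citet{NTU26} study online matrix factorization and its application to online
discrepancy. Offsetting a new coordinate by a least-squares change in the
others resembles the Gram--Schmidt walk \citep{BDGL18}. Weights assigned in
hindsight also appear in accuracy certificates for cutting-plane methods
\citep{NOR10}. The step we believe to be new is to use the forecasts themselves
to keep such a revision nonnegative.

\appendix

\section{Deferred proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Let $x_1,\dots,x_n$ be $\gamma$-interpolated. For uniformly random signs $c_j$,
the subgaussian maximal inequality gives
$\gamma n\le\mathbb E\max_h\sum_jc_jh(x_j)\le\sqrt{2n\ln N}$. This is the first
bound. The vectors $(h(x_j))_{h\in\calH}$ are linearly independent, which gives
the second. For the third, show the contexts to the oracle and choose
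$c_j\in\{-1,1\}$ with $c_j\widehat h_j\le0$. Then
\[
 \gamma n\le a_\calH\sqrt n+b_\calH
 \le\frac{\gamma n}2+\frac{a_\calH^2}{2\gamma}+b_\calH .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:keep}]
Feed the oracle $c_t=2r_t$. For each of the two sequences
$y_t=\widehat h_t$ and $y_t=2p_t-1$, each sign, and each $j\in[T]$, open an
additional account. It starts with capital $J/j^2$ and is multiplied in round
$t$ by $1\pm2^{-j}r_ty_t$. Add the corresponding terms to $F_t$, so that the
total capital still changes by $r_tF_t(p_t)$. The total stays below
$2J+4J\pi^2/6+1\le10J\le e^L$. Hence Lemma~\ref{lem:audit} and
Theorem~\ref{thm:cert} are unaffected.

Each new account grows by a factor of at most $10j^2$, so
\[
 \Bigl|\sum_tr_ty_t\Bigr|\le2^j\ln(10j^2)+2^{-j}S .
\]
Taking the least $j\ge1$ with $4^j\ge S/\ln\ln(S+16)$ gives a bound $\Delta$ of
the stated order for both sequences. The oracle's regret bound and the symmetry
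of $\calH$ transfer the bound for $\widehat h_t$ to every $h\in\calH$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:infinite}]
Create an expert for each set $E\subseteq[T]$ of size at most $m$. There are at
most $(T+1)^m$ of them. Each runs its own copy of the learner and proposes that
copy's prediction, flipped if $t\in E$. If the proposal and the expert's
earlier outputs are jointly consistent with some member of $\calH$, the expert
outputs the proposal. Otherwise it outputs the opposite label. It then gives
its output to its copy as the true label.

By induction, each expert's output sequence equals $(h(x_t))_{t\le T}$ for some
$h\in\calH$. Conversely, every $h$ is reproduced by the expert whose set $E$
consists of the learner's mistakes on the sequence labeled by $h$. Let $z_t$ be
the vector of expert outputs. The algorithm needs only that $z_t$ be known
before the forecast, and the analysis depends only on the restriction of the
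class to the realized contexts. All the bounds therefore carry over.

Given an oracle, predict the sign of $\widehat h_t$. Set $c_t=\sigma_t$ after a
mistake and $c_t=0$ otherwise. On a sequence labeled by a member of $\calH$,
the number $M$ of mistakes satisfies $M\le a_\calH\sqrt M+b_\calH$. Hence
$M\le a_\calH^2+2b_\calH$.
\end{proof}

\section{Lower bounds: the rates are nearly tight for each class}
\label{app:lower}

The first result applies to all forecasters, including randomized and
computationally unbounded ones. Its proof uses standard random-label arguments.

\begin{proposition}[Lower bounds for a given class]
\label{prop:lower}
Let $\calH$ be symmetric, and either finite or binary. Fix any forecaster.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For each $\gamma$ with $d_\gamma\ge1$, there is a random transcript that
satisfies the $(\rho,\gamma)$-smooth weak-learning condition for all $\rho>0$
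and on which
\[
 \mathbb E[2B_T],\ \mathbb E[\rho_w]\ \ge\ \frac{\min\{d_\gamma,T\}}{2T}.
\]
\item For each $\Lambda>0$, there are a random transcript and a random
$f\in\spanop_\Lambda(\calH)$ with
$\mathbb E[T(B_T-B_f)]\ge n^\star(\Lambda,T)/64$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), present $\min\{d_\gamma,T\}$ $\gamma$-interpolated contexts with
independent fair labels. Fill any remaining rounds by repeating one of these
labeled examples. Every nonzero weighting has edge at least $\gamma$. Each new
label costs $1/2$ in expected absolute error and at least $1/4$ in expected
squared error.

For (ii), let $n=n^\star$. If $n=0$, use fair labels and $f=0$. Otherwise let
$\gamma=\sqrt{n/(\Lambda^2T)}$ and take $\gamma$-interpolated contexts
$x^1,\dots,x^n$. The convex hull of $\{(h(x^j))_j:h\in\calH\}$ is a polytope
whose support function is at least $\gamma\|\cdot\|_1$. It therefore contains
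$[-\gamma,\gamma]^n$.

Put $\delta=\frac12\sqrt{n/T}\le\min\{\frac12,\Lambda\gamma\}$ and draw
$s\in\{-1,1\}^n$ uniformly. Some $f\in\spanop_\Lambda(\calH)$ has
$f(x^j)=\delta s_j$ for all $j$. Present the contexts cyclically, and draw the
labels independently with means $q_f(x_t)$. A round with context $x^j$
contributes $\frac14\mathbb E(\mu_t-\delta s_j)^2$ to the expected regret.

Before that round, $x^j$ has appeared fewer than $T/n$ times. Each appearance
adds $\delta\ln\frac{1+\delta}{1-\delta}\le4\delta^2$ to the relative entropy
between the laws of the history under $s_j=1$ and under $s_j=-1$. This relative
entropy is thus at most $1$. By Pinsker's inequality, the two laws have total
variation distance at most $3/4$. Since
$(\mu-\delta)^2+(\mu+\delta)^2\ge2\delta^2$ for every $\mu$, we obtain
$\mathbb E(\mu_t-\delta s_j)^2\ge\delta^2/4$. The expected regret is therefore
at least $T\delta^2/16=n/64$.
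\end{proof}

Some dependence on $\log N$ is also necessary. Signed thresholds on a finite
ordered set have $d_1\le2$, yet binary search forces $\Omega(\log N)$ expected
mistakes. We have not determined the best power of the logarithm.

The last result explains why we leave the oracle model.

\begin{proposition}[The oracle interface forces $1/\gamma^2$]
\label{prop:blackbox}
For each $\gamma\in(0,1]$, there are a class with $d_\gamma=1$ and a
second-order oracle for it with $a_\calH=5$ and $b_\calH=8$ such that the
following holds. Suppose that a booster learns about contexts only through
copies of the oracle, each advanced at most once per round. Then its expected
total absolute error is at least $\min\{T,\lfloor\gamma^{-2}\rfloor\}/2$ on a
random transcript where every nonzero weighting has edge $\gamma$.
\end{proposition}

\begin{proof}
Let $\mathcal X=\{-1,1\}$, $h(x)=\gamma x$ and $\calH=\{h,-h\}$. For its first
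$\lfloor\gamma^{-2}\rfloor$ rounds the oracle outputs $0$. Its regret in those
rounds is at most $\gamma\sum_t|c_t|\le\|c\|_2$. Afterwards it outputs $h(x_t)$
times the iterate of scalar adaptive gradient descent, which adds regret at
most $4\|c\|_2+8$ \citep[Lemma~2.5]{NR26}.

Let $x_t=\sigma_t$ be independent fair signs. Every nonzero weighting has edge
$\gamma$. During the first $\lfloor\gamma^{-2}\rfloor$ rounds all copies of the
oracle output $0$, so each forecast is independent of its label.
\end{proof}

\end{document}
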